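# $L^p$ convergence rates for the bias and multiplicative censoring model with a rough censoring density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Xu, Li and Wang obtained a polynomial $L^p$ rate for a density in a Besov ball $B^s_{r,q}$, $s>1/r$, when the data are biased by a known weight and multiplied by independent uniform variables. We determine how far the uniform law can be relaxed. Let the weight be positive and smooth, and let the multiplier have a known density on $[0,1]$ with values in $[1/2,2]$ and concave modulus of continuity $\rho$. In the worst case over such densities, a polynomial rate is possible if and only if $\rho(t)=O(t\ln(1/t))$. The rate of Hu *et al.* persists when the implied constant is small and fails when it is large. For Hölder densities of order $\gamma<1$, the worst-case minimax risk is at least of order $(\ln n)^{-2s/(1-\gamma)}$. This order is exact if $p\le2\le r$ or $2<p<r$. Along a subsequence, the same lower bound holds for fixed Hölder densities arbitrarily close to the uniform one.

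**MSC:** 62G07; 62C20; 42C40

**Keywords:** multiplicative censoring; minimax lower bound; Mellin transform; wavelets

## 1 Introduction and preliminary

### 1.1 Introduction

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=UY$, where $U$ and $Y$ are independent and $Y$ has density
$$f_Y(y)=\frac{\omega(y)f(y)}{\theta(f)},\qquad \theta(f)=\int_0^1\omega f,\qquad y\in[0,1].$$
The weight $\omega$ is known, and the density $f$ is to be estimated. For uniform $U$, this model was introduced by Abbaszadeh *et al.* [2] as a biased version of Vardi's model [3]. Hu *et al.* [1] gave a wavelet estimator with the bound
$$\sup_{f\in B^s_{r,q}(H)}\big(E\|\hat f-f\|_p^p\big)^{1/p}\lesssim \ln n\Big(\frac{\ln n}{n}\Big)^{\alpha},\qquad \alpha=\min\Big\{\frac{s}{2s+3},\frac{s-\frac1r+\frac1p}{2(s-\frac1r)+3}\Big\}.\tag{1.1}$$

In [1], selection acts on $Y$ only. If it also acts on the censoring fraction, with a probability proportional to $\omega(y)v(u)$, then $U$ stays independent of $Y$ but has density $v$. We ask for which known $v$ the bound (1.1) survives.

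The exponent $s/(2s+3)$ reflects the jump of the uniform density at $u=1$. Every continuous positive $v$ has such a jump, so one might expect the same exponent for all of them. We show that this fails badly. A Hölder perturbation of the uniform density can force a logarithmic rate, and the boundary for polynomial rates is the log-Lipschitz class.

The closest results on general multiplicative errors are those of Belomestny and Goldenshluger [4] and Brenner Miguel *et al.* [5], whose rates assume a prescribed decay of the Mellin transform of $v$. In additive deconvolution, Hall and Meister [6] and Belomestny and Goldenshluger [7] allow the error transform to have zeros of a specified pattern. Meister [8] obtains logarithmic rates for compactly supported densities under very weak assumptions on the error. We impose no condition on the transform and derive matching bounds from the modulus of continuity of $v$. To our knowledge, the log-Lipschitz threshold and the exponent $2s/(1-\gamma)$ are new.

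Several tools are borrowed. The complex analysis behind the upper bounds is in the spirit of Borwein, Erdélyi and Kós [9] on polynomials with bounded coefficients. The square in $(\ln n)^2$ parallels their square-root bound for the multiplicity of a zero at $1$. The lower bound combines a high power of a notch filter, familiar from signal processing, with Ehrenpreis's cutoff functions [10, Chapter 1]. The thresholding argument follows [1, 11].

### 1.2 Some preparations

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Bounds involving $n$ are asserted for large $n$. Throughout, $1\le p<\infty$, $1\le r,q\le\infty$, $s>1/r$, and $m>s$ is an integer. Put $s_a=s-(1/r-1/a)_+$.

Let $\phi,\psi\in C^m$ be a compactly supported orthonormal scaling function and its wavelet. By [12],
$$\Big\|\sum_kb_k\psi_{j,k}\Big\|_p\sim2^{j(\frac12-\frac1p)}\|b\|_p,$$
and likewise for $\phi$. The wavelet coefficients of $g$ satisfy $\|\beta_{j,\cdot}\|_r\lesssim2^{-j(s+\frac12-\frac1r)}\|g\|_{B^s_{r,q}}$.

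Let $\Pi_\lambda$ be the Fourier projection onto $[-\lambda,\lambda]$. Let $P_\lambda$ be convolution with $\lambda K(\lambda\,\cdot)$, where $\hat K$ is smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Besides the usual embeddings, we use the following facts [13]:

- $\|h-P_\lambda h\|_a\lesssim\lambda^{-\sigma}\|h\|_{B^\sigma_{a,\infty}}$ for $\sigma>0$. For $a=2$, the same holds with $\Pi_\lambda$.
- $\|h\|_{B^s_{r,q}}\lesssim\|h\|_r^{1-s/m}\|h\|_{W^m_r}^{s/m}$.
- Besov spaces are locally invariant under smooth multipliers and smooth changes of variable.

For a bounded function $h$ vanishing outside $[0,1]$, define
$$\mathcal Mh(\zeta)=\int_0^1y^{\zeta-1}h(y)\,dy\quad(\operatorname{Re}\zeta>0),\qquad h_c(x)=e^{-cx}h(e^{-x})\quad(c>0).$$
Then $\mathcal Mh(c+i\,\cdot)$ is the Fourier transform of $h_c$. Also, $\|h_c\|_2$ is nonincreasing in $c$, and $\|h_{1/p}\|_p=\|h\|_p$. In our model,
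$$f_Z(z)=\int_z^1v(z/y)f_Y(y)\frac{dy}y,\qquad \mathcal Mf_Z=\mathcal Mv\,\mathcal Mf_Y .$$

A *modulus* is a continuous, concave, nondecreasing function $\rho\not\equiv0$ on $[0,\infty)$ with $\rho(0)=0$. We say that $h$ *has modulus* $\rho$ if $|h(u)-h(u')|\le\rho(|u-u'|)$. Set
$$\Lambda(\lambda)=\lambda\rho(1/\lambda).$$
This function is nondecreasing and $\Lambda(\lambda)=o(\lambda)$. Moreover,
$$\Lambda(a\lambda)\le a\Lambda(\lambda)\quad(a\ge1),\qquad \Lambda(\lambda)\min\{t,1/\lambda\}\le\rho(t).\tag{1.2}$$

## 2 Main results

We use three assumptions. The third is needed only for lower bounds.

(A1) $f$ belongs to $B^s_{r,q}(H)$, the set of densities that vanish outside $[0,1]$ and have $B^s_{r,q}(\mathbb R)$ norm at most $H$. Some member of this set has norm less than $H$.

(A2) $\omega$ is positive and Lipschitz on $[0,1]$.

(A3) $\omega\in C^m[0,1]$.

Let $\mathcal V(\rho)$ be the set of densities $v$ on $[0,1]$ that have modulus $\rho$ and satisfy $1/2\le v\le2$. Define
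$$\mathcal R_n(v)=\inf_{\hat f}\sup_{f\in B^s_{r,q}(H)}\big(E\|\hat f-f\|_p^p\big)^{1/p},\qquad \mathcal R_n^*(\rho)=\sup_{v\in\mathcal V(\rho)}\mathcal R_n(v).$$
The estimator may depend on $v$ and $\omega$. By (A1), $f$ is Hölder continuous and $f(0)=0$. Hence $f$, $\int_0^1f(y)\,dy/y$ and $f_Z$ are uniformly bounded.

The upper bounds use two estimators. For the first, enumerate a countable $L^1$-dense subset of $B^s_{r,q}(H)$. For each member, take the supremum distance between the resulting distribution function of $Z$ and the empirical one. Let $\hat f^{\rm md}$ be the first member for which this distance is within $n^{-1/4}$ of its infimum.

The second estimator corrects that of [1]. Let $T(h)(z)=(zh(z)/\omega(z))'$ be the operator used there, and let $\hat Q$ be the statistic constructed in Lemma 3.4. Put
$$\hat\beta_{j,k}=\frac1{v(1)}\Big[\frac1n\sum_{i=1}^nT(\psi_{j,k})(Z_i)-\int_0^1T(\psi_{j,k})\hat Q\Big],$$
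and define $\hat\alpha_{j,k}$ in the same way from $\phi_{j,k}$. Take $2^{j_0}\sim n^{1/(2m+3)}$, $2^{j_1}\sim n/\ln n$ and $t_n=\sqrt{\ln n/n}$. For a large constant $\kappa_0$, form
$$\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}1_{\{|\hat\beta_{j,k}|>\kappa_02^jt_n\}}\psi_{j,k}.$$
Restrict this function to $[0,1]$, truncate its values to $[0,\sqrt n]$, and call the result $\hat g$. Finally, set $\hat f^{\rm non}=\hat g/\max\{\int\hat g,\,1/\max\omega\}$.

**Theorem 2.1** *Let $\rho(t)=Lt^\gamma$ with $L>0$ and $0<\gamma<1$, and assume* (A1) *and* (A2).

(i) *If* (A3) *holds, then $\mathcal R^*_n(\rho)\gtrsim(\ln n)^{-2s/(1-\gamma)}$.*

(ii) *If $p\le2\le r$ or $2<p<r$, then $\mathcal R^*_n(\rho)\lesssim(\ln n)^{-2s/(1-\gamma)}$.*

(iii) *For all $p$ and $r$, $\ \mathcal R^*_n(\rho)\lesssim\big(\ln\ln n/(\ln n)^2\big)^{s_p/(1-\gamma)}$.*

**Remark 2.1** Under (A3), the order is thus exact for $L^2$ risk when $r\ge2$, and for every finite $p$ when $r=\infty$. It is exact up to a power of $\ln\ln n$ whenever $p\le r$. For $r<p$ the rate is logarithmic, but we do not determine its exponent.

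**Theorem 2.2** *Assume* (A1)–(A3). *For a modulus $\rho$, define $u_n>0$ and $\ell_n$ by*
$$u_n\Lambda(e^{u_n})=(\ln n)^2,\qquad \ell_n=\min\{u_n,\ln n\}.$$
*There are constants $c,C>0$, independent of $\rho$, such that for $n\ge n_0(\rho)$,*
$$e^{-C\ell_n}\le\mathcal R^*_n(\rho)\le e^{-c\ell_n}.$$
*The upper bound does not need* (A3).

**Remark 2.2** If $\rho(t)=Lt\ln(1/t)$ near zero, the rate is polynomial with an exponent of order $\min\{1,L^{-1/2}\}$. If $\rho(t)=t\ln^a(1/t)$ near zero with $a>1$, then $\ln(1/\mathcal R^*_n(\rho))\sim(\ln n)^{2/(1+a)}$.

Put $L(\rho)=\limsup_{t\downarrow0}\rho(t)/(t\ln(1/t))$.

**Theorem 2.3** *Assume* (A1) *and* (A2). *There is $L_0=L_0(m,p)>0$ such that, if $L(\rho)<L_0$, then $\hat f^{\rm non}$ satisfies* (1.1) *uniformly in $v\in\mathcal V(\rho)$.*

**Remark 2.3** The estimator $\hat f^{\rm non}$ does not depend on $s,r,q,H$, and $\mathcal Mv$ is allowed to have zeros. The case $v=1$ gives the bound of [1, Theorem 2.2].

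**Corollary 2.1** *Assume* (A1)–(A3). *Then $\mathcal R^*_n(\rho)=O(n^{-a})$ for some $a>0$ if and only if $L(\rho)<\infty$. There is also $L_1<\infty$, independent of $\rho$, such that* (1.1) *cannot hold uniformly over $\mathcal V(\rho)$ when $L(\rho)>L_1$.*

The least favorable $v$ above depends on $n$. Along a subsequence, a single $v$ suffices.

**Theorem 2.4** *Assume* (A1)–(A3), *and let $\rho(t)/t\to\infty$ as $t\downarrow0$. Equip $\mathcal V(\rho)$ with the uniform metric. For every $v$ in a dense $G_\delta$ subset of $\mathcal V(\rho)$, the lower bound of Theorem* 2.2 *holds for $\mathcal R_n(v)$ for infinitely many $n$. When $\rho(t)=Lt^\gamma$, the same is true of the bound in Theorem* 2.1(i).

## 3 Lemmas

For $v\in\mathcal V(\rho)$, write $F(\zeta)=\zeta\mathcal Mv(\zeta)$ and $J=F-v(1)$. In the uniform case, $F=1$ and $J=0$.

**Lemma 3.1** *Let $\lambda\ge1$. If $\operatorname{Re}\zeta>0$ and $|\zeta|\le\lambda$, then $|J(\zeta)|\le2\Lambda(\lambda)/\operatorname{Re}\zeta$. Moreover,*
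$$\int_{-\lambda}^\lambda|J(1+i\tau)|^2d\tau\lesssim\Lambda(\lambda)^2.$$

*Proof* The function $k(t)=v(\min\{e^{-t},1\})$ has modulus $\rho$. Its average $\bar k(t)=\lambda\int_{t-1/\lambda}^tk$ satisfies $\bar k(0)=v(1)$, $|\bar k'|\le\Lambda(\lambda)$ and $|k-\bar k|\le\Lambda(\lambda)/\lambda$. Integration by parts gives
$$J(\zeta)=\int_0^\infty e^{-\zeta t}\bar k'(t)\,dt+\zeta\int_0^\infty e^{-\zeta t}(k-\bar k)(t)\,dt.$$
The first bound follows directly, and the second by Plancherel's theorem. □

Put $R=R(\lambda)=32\max\{1,\Lambda(\lambda)\}$, and fix $\lambda_\rho$ such that $R(\lambda)\le\lambda$ for all $\lambda\ge\lambda_\rho$. The next lemma replaces division by $F$.

**Lemma 3.2** *There are absolute constants $C_0\ge1$ and $c_1>0$ such that the following holds for $\lambda\ge\lambda_\rho$ and $c,\delta\in(0,1]$.*

(i) *Let $h$ be bounded and $N\ge C_0$. If $|F\mathcal Mh|\le e^{-3N}$ on $\{\operatorname{Re}\zeta\ge c,\ |\zeta|\le4\lambda\}$, then*
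$$\|\Pi_\lambda h_{c+\delta}\|_2\le\varepsilon(\lambda,\delta)\|h_c\|_2+\sqrt\lambda\,e^{-N},\qquad \varepsilon(\lambda,\delta):=\exp\big(-c_1\min\{N,\delta N^2/R\}\big).$$

(ii) *For $|\tau|\le\lambda$ there is a complex measure $\nu_\tau$ on $\{\operatorname{Re}\zeta\ge c\}$, measurable in $\tau$ and of total variation at most $e^{C_0R/\delta}$, such that for all bounded $h$,*
$$\mathcal Mh(c+\delta+i\tau)=\int F\mathcal Mh\,d\nu_\tau.$$

*Proof* Fix $|\tau|\le\lambda$ and consider the circle
$$\zeta_\tau(t)=c+i\tau+R(1-e^{it}),\qquad|t|\le\pi.$$
On the closed disc it bounds, $|\zeta|\le4\lambda$. Lemma 3.1 and (1.2) therefore give $|J(\zeta)|\le R/(4\operatorname{Re}\zeta)$ there. Thus $|F|\ge1/4$ at the center, while
$$|F(\zeta_\tau(t))|\le2+\frac1{4(1-\cos t)}.$$
The logarithm of the right side is integrable. Since $\ln|F|$ is subharmonic, its negative part satisfies
$$\int_{-\pi}^\pi\ln^-|F(\zeta_\tau(t))|\,dt\le C_0.\tag{3.1}$$

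Let $\zeta^*=c+\delta+i\tau$ and $\eta=\delta/R\le1/32$. The harmonic measure $\mu$ of the disc at $\zeta^*$, written in the variable $t$, does not depend on $\tau$. Its density is the Poisson kernel, so
$$\frac{\eta}{2\pi(\eta^2+t^2)}\le\frac{d\mu}{dt}\le\frac1{\pi\eta}.\tag{3.2}$$

(i) Let $I=\{t:|F(\zeta_\tau(t))|\ge e^{-N}\}$ and $a=\max\{\eta,C_0/N\}\le1$. By (3.1), the complement of $I$ has length at most $a$. Hence $I\cap[-a,a]$ has length at least $a$, and (3.2) gives
$$\mu(I)\ge\frac{\eta}{4\pi a}\ge c_1\min\{1,\delta N/R\}.$$
Put $G=\mathcal Mh$. On $I$ we have $|G|\le e^{-2N}\le e^{-N}(|G|+e^{-N})$. Subharmonicity and Jensen's inequality yield
$$|G(\zeta^*)|\le\exp\int\ln|G(\zeta_\tau(t))|\,d\mu\le\varepsilon(\lambda,\delta)\int\big(|G(\zeta_\tau(t))|+e^{-N}\big)\,d\mu .$$
For fixed $t$, the point $\zeta_\tau(t)$ moves with $\tau$ on a vertical line of abscissa at least $c$. The $L^2$ norm of $G$ on that line is at most $\sqrt{2\pi}\|h_c\|_2$. Minkowski's inequality in $\tau\in[-\lambda,\lambda]$ now proves (i).

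(ii) Factor $F=bO$, where $b$ is the finite Blaschke product of the zeros of $F$ in the open disc. Then $|b|=1$ on the circle. By (3.1) and (3.2),
$$\ln|O(\zeta^*)|=\int\ln|F|\,d\mu\ge-C_0R/\delta.$$
Poisson's formula gives $O(\zeta^*)G(\zeta^*)=\int FG\,b^{-1}d\mu$. Take $d\nu_\tau=d\mu/(bO(\zeta^*))$ on the circle. The function $O/O(\zeta^*)$ is given by the Herglotz integral of $\ln|F|$, so $\nu_\tau$ is measurable in $\tau$. □

**Lemma 3.3** *Let $g$ vanish outside $[0,1]$ with $\|g\|_{B^s_{r,q}}\lesssim1$, and fix $c_0\in(0,1)$. For each $1\le a\le\infty$, we have $\|g_c\|_{B^{s_a}_{a,\infty}}\lesssim1$ uniformly in $c\in[c_0,1]$.*

*Proof* Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_l\chi(x-l)=1$. Then
$$g_c(x)=\sum_{l\ge0}e^{-cl}g^{[l]}(x-l),\qquad g^{[l]}(x)=e^{-cx}\chi(x)g(e^{-l}e^{-x}).$$
The functions $g(e^{-l}\,\cdot)$ are uniformly bounded. Their $B^s_{r,\infty}$ seminorms, defined by differences, equal $e^{-l(s-1/r)}$ times that of $g$. They are therefore bounded in $B^s_{r,\infty}(e^{-2},e^2)$.

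By local invariance, the $g^{[l]}$ are bounded in $B^s_{r,\infty}(\mathbb R)$. They are supported in $[-1,1]$, so they are also bounded in $B^{s_a}_{a,\infty}$. Summing over $l$ finishes the proof. □

Let $S(z)=\int_z^1f_Y(y)\,dy/y$, which is the density that $Z$ would have under uniform censoring. Put $Q=f_Z-v(1)S$. Both functions are uniformly bounded. For Lipschitz $h$, Fubini's theorem gives $\int T(h)S=\int hf/\theta(f)$, so
$$\frac1{\theta(f)}\int hf=\frac1{v(1)}\Big[E\,T(h)(Z)-\int_0^1T(h)Q\Big].\tag{3.3}$$

**Lemma 3.4** *Let $\epsilon>0$, $M\ge2$ and $L(\rho)<\epsilon/(64C_0M)$. There is an estimator $\hat Q$, vanishing on $[0,1/n)$, such that*
$$\big(E|\hat Q(z)-Q(z)|^M\big)^{1/M}\lesssim z^{-1}n^{-\frac12+\epsilon}(\ln n)^2,\qquad 1/n\le z\le1.$$

*Proof* We have $\mathcal MS=\mathcal Mf_Y/\zeta$ and $\mathcal Mf_Z=F\mathcal MS$. Hence
$$\mathcal MQ=J\mathcal MS=\frac{J\mathcal Mf_Z-J^2\mathcal MS}{v(1)}.$$
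Put $\delta=1/(2M)$ and $\hat e(\zeta)=n^{-1}\sum_iZ_i^{\zeta-1}$. For $\operatorname{Re}\zeta\ge1-\delta$, we have $E|Z^{\zeta-1}|^M\le EZ^{-1/2}\lesssim1$. By Rosenthal's inequality [12], $\hat e(\zeta)$ then estimates $\mathcal Mf_Z(\zeta)$ with error $O(n^{-1/2})$ in $M$th mean.

Apply Lemma 3.2(ii) with $\lambda=n$ and $c=1-\delta$. Our hypothesis gives $e^{C_0R/\delta}\le n^\epsilon$. Thus $\hat\sigma(\tau)=\int\hat e\,d\nu_\tau$ estimates $\mathcal MS(1+i\tau)$ with error $O(n^{-1/2+\epsilon})$ in $M$th mean. For $z\ge1/n$, define
$$\hat Q(z)=\frac1{2\pi v(1)z}\operatorname{Re}\int_{-n}^nz^{-i\tau}\big[J(1+i\tau)\hat e(1+i\tau)-J(1+i\tau)^2\hat\sigma(\tau)\big]d\tau .$$

By Fourier inversion, $z(\hat Q-Q)(z)$ consists of a truncation error and two stochastic errors. The Cauchy–Schwarz inequality and Lemma 3.1 on dyadic intervals bound the truncation error by
$$\int_{|\tau|>n}\frac{|J\mathcal Mf_Y|(1+i\tau)}{|\tau|}\,d\tau\lesssim\frac{\ln n}n .$$
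By Minkowski's inequality and Lemma 3.1, the term containing $\hat\sigma$ has error $O(n^{-1/2+\epsilon}\ln^2n)$.

The remaining term is the average of the variables $\xi(Z_i)$, where $\xi(t)=\int_{-n}^n(t/z)^{i\tau}J(1+i\tau)\,d\tau$. Lemma 3.1 gives
$$|\xi|\lesssim\sqrt n\ln n,\qquad E|\xi(Z)|^2\lesssim\int_0^\infty|\xi(t)|^2\frac{dt}t\lesssim\ln^2n.$$
Rosenthal's inequality bounds its error by $O(n^{-1/2}\ln n)$. □

We now construct the unfavorable censoring laws. Call $v_0$ *admissible* in either of two cases:

- $v_0=1$;
- $\rho(t)/t\to\infty$ as $t\downarrow0$, and $v_0$ is a polynomial density with $1/2<v_0<2$ that has modulus $(1-\epsilon)\rho$ for some $\epsilon>0$.

**Lemma 3.5** *There is an absolute constant $c_2>0$ with the following property. Let $v_0$ be admissible and let $\lambda$ be large, depending on $v_0$ and $\rho$. For an integer $N\ge1$ and $B\ge2$ with $NB\le c_2\Lambda(\lambda)$, put*
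$$\Phi(\zeta)=\Big(\frac{\zeta^2+\lambda^2}{(\zeta+B)^2+\lambda^2}\Big)^N=\prod_\pm\Big(1-\frac B{\zeta+B\mp i\lambda}\Big)^N.$$
*Then some $v\in\mathcal V(\rho)$ satisfies $\mathcal Mv=\Phi\,\mathcal Mv_0/\Phi(1)$. As $\lambda\to\infty$, we have $\Phi(1)\to1$ and $\|v-v_0\|_\infty\to0$, uniformly in $N$ and $B$.*

*Proof* Put $A=NB$. Then $A/\lambda\to0$, so we may assume $\lambda\ge4A$. For real $x$, we have $|\Phi(x)-1|\le e^{2A/\lambda}-1\to0$.

Write $v_0(u)=\sum_ja_ju^j$, so that $\mathcal Mv_0=\sum_ja_j/(\zeta+j)$. The function $\Phi\mathcal Mv_0$ is rational and vanishes at infinity. By partial fractions, it is the Mellin transform of the sum of the residues of $u^{-\zeta}\Phi(\zeta)\mathcal Mv_0(\zeta)$. This sum is
$$\tilde v(u)=\sum_ja_j\Phi(-j)u^j+k(u),\qquad k(u)=2\operatorname{Re}\frac1{2\pi i}\int_\Gamma u^{-\zeta}\Phi(\zeta)\mathcal Mv_0(\zeta)\,d\zeta .$$
Here $\Gamma$ bounds the half-disc $\{\operatorname{Re}\zeta\le-1,\ |\zeta+1-i\lambda|\le2A\}$, whose only pole is $-B+i\lambda$.

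On the straight side of $\Gamma$ we have $|\Phi|\le1$, because $B\ge2$. On the arc, both poles of $\Phi$ are at distance at least $A$, so $|\Phi|\le(1+B/A)^{2N}\le e^2$. On all of $\Gamma$, for large $\lambda$ and $0<u\le1$,
$$|\zeta|\ge\lambda/2,\qquad|\zeta\mathcal Mv_0(\zeta)|\le3,\qquad|u^{-\zeta-1}|\le1.$$
The middle bound holds because $\zeta\mathcal Mv_0(\zeta)\to v_0(1)\le2$. The length of $\Gamma$ is $O(A)$. Hence, with an absolute constant $C_1$,
$$|k|\le C_1A/\lambda,\qquad|k'|\le C_1A.$$
Take $c_2=1/(8C_1)$. By (1.2), $k$ has modulus $\rho/4$.

Let $v=\tilde v/\Phi(1)$, so that $\int v=\mathcal Mv(1)=1$. The difference $v-v_0$ is $k/\Phi(1)$ plus a polynomial of fixed degree whose coefficients tend to zero. It therefore tends to zero uniformly. Since $\rho(t)\ge\rho(1)t$ on $[0,1]$, it eventually has modulus $\rho/2$.

This gives $v\in\mathcal V(\rho)$ when $v_0=1$. In the other case, choose $t_0>0$ such that $\|v_0'\|_\infty t\le\rho(t)/2$ for $t\le t_0$. Then $v$ satisfies the modulus condition at distances up to $t_0$. It does so at larger distances as soon as $2\|v-v_0\|_\infty\le\epsilon\rho(t_0)$. □

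**Lemma 3.6** *Assume* (A1)–(A3). *There are constants $C_2\ge1$ and $c_3>0$, independent of $\rho$ and of the admissible $v_0$, with the following property. Suppose that, along a sequence of $n\to\infty$,*
$$\lambda_n\to\infty,\qquad 1\le X_n\le\ln n,\qquad X_n\Lambda(\lambda_n)\ge C_2(\ln n)^2.$$
*Then there are $v_n\in\mathcal V(\rho)$, converging uniformly to $v_0$, such that eventually*
$$\mathcal R_n(v_n)\ge c_3\lambda_n^{-s}e^{-(2m+4)X_n}.$$

*Proof* We drop the index $n$. Take $N=\lceil2\ln n\rceil$ and $B=12eN/X\ge2$. If $C_2$ is large, then $NB\le c_2\Lambda(\lambda)$. Let $v$ be given by Lemma 3.5.

*The two densities.* Fix a smooth $\chi_0$ with values in $[0,1]$, supported in $[\frac1{12},\frac{11}{12}]$ and equal to $1$ on $[\frac14,\frac34]$. Convolve it $N$ times with the uniform density on $[-\frac1{12N},\frac1{12N}]$. The result $\chi$ is supported in $[0,1]$ and equals $1$ on $[\frac13,\frac23]$. It satisfies
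$$\|\chi^{(j)}\|_\infty\le\|\chi_0^{(j)}\|_\infty\quad(j\ge0),\qquad\|\chi^{(N)}\|_\infty\le(12N)^N.$$
The last bound comes from placing one derivative on each uniform factor. Put $\chi_X(x)=\chi(x/X-1)$ and, for a small fixed $\epsilon>0$,
$$g(y)=\frac{a\,\chi_X(-\ln y)\cos(\lambda\ln y)}{\omega(y)},\qquad a=\epsilon\lambda^{-s}e^{-2(m+1)X}.$$
This function is supported in $[e^{-2X},e^{-X}]$. By (A3), $\|g^{(j)}\|_\infty\lesssim a(\lambda e^{2X})^j$ for $j\le m$. Consequently,
$$\|g\|_{B^s_{r,q}}\lesssim\epsilon,\qquad|g(y)|\lesssim\epsilon y^{m+1}.$$

Mix a density of norm less than $H$ with a small amount of the density proportional to $y^{m+1}(1-y)^{m+1}$ on $[0,1]$. This gives a fixed $f_0$ of norm less than $H$ with $f_0(y)\gtrsim y^{m+1}$ on $[0,\frac12]$. For small $\epsilon$, the function $f_1=(f_0+g)/(1+\int g)$ then belongs to $B^s_{r,q}(H)$.

The positive and negative parts of $g$ each have integral $\gtrsim ae^{-2X}$, while $f_0\int g$ has constant sign. Therefore
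$$\|f_1-f_0\|_p\ge\|f_1-f_0\|_1\gtrsim\Big\|g-f_0\int g\Big\|_1\gtrsim ae^{-2X}.\tag{3.4}$$

*The two laws of $Z$.* Put $d(z)=\int_z^1v(z/y)\omega(y)g(y)\,dy/y$. Then
$$\mathcal Md(\zeta)=\frac{a\,\Phi(\zeta)\mathcal Mv_0(\zeta)}{2\Phi(1)}\sum_\pm\int e^{-(\zeta\mp i\lambda)x}\chi_X(x)\,dx .$$
On $\operatorname{Re}\zeta=1/2$, we have $|\mathcal Mv_0|\le4$ and $|\Phi(\zeta)|\le B^{-N}|\zeta\mp i\lambda|^N$ for either sign. Integrating by parts $N$ times and using Plancherel's theorem, we obtain
$$\|d\|_1\le\|d\|_2\lesssim B^{-N}\|\chi_X^{(N)}\|_\infty\le\Big(\frac{12N}{BX}\Big)^N=e^{-N}\le n^{-2}.$$

The densities of $Z$ under $f_0$ and $f_1$ are the normalizations of two functions that differ by $d$. The first of these has integral $\theta(f_0)\ge\min\omega$. The two sample laws are thus at total variation distance $O(1/n)$.

When this distance is at most $1/2$, Le Cam's two-point argument [14] gives $\max_iE_i\|\hat f-f_i\|_p\ge\|f_1-f_0\|_p/4$ for every $\hat f$. The claim follows from (3.4). □

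## 4 Proofs

Theorems 2.1 and 2.2 share a stability estimate for $\hat f=\hat f^{\rm md}$, which we derive first.

By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the empirical distribution function is uniformly within $n^{-1/4}$ of the true one with probability at least $1-2e^{-2\sqrt n}$. The loss of $\hat f$ is bounded, so it suffices to work on this event. Put
$$g=\frac{\hat f}{\theta(\hat f)}-\frac f{\theta(f)}.$$
Then $\|g\|_{B^s_{r,q}}\lesssim1$. Since $\hat f-f=\theta(\hat f)(g-f\int g)$, we also have $\|\hat f-f\|_p\lesssim\|g\|_p$.

Let $D$ be the difference of the distribution functions of $Z$ under $\hat f$ and $f$. Then $|D(z)|\lesssim\min\{z,n^{-1/4}\}$ and $D(1)=0$. Put $c_0=1/(4p)$ and $N=(c_0/24)\ln n$. For $\operatorname{Re}\zeta\ge c_0$,
$$|F\mathcal M(\omega g)|(\zeta)=\Big|\zeta(\zeta-1)\int_0^1z^{\zeta-2}D(z)\,dz\Big|\lesssim(1+|\zeta|)^2e^{-6N}.$$
So Lemma 3.2(i) applies to $\omega g$ whenever $\lambda_\rho\le\lambda\le e^{N/(s+1)}$ and $c_0\le c<c+\delta\le1$. With $w(x)=\omega(\min\{e^{-x},1\})$, it gives
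$$\|\Pi_\lambda(wg_{c+\delta})\|_2\lesssim\varepsilon(\lambda,\delta)\|g_c\|_2+\sqrt\lambda\,e^{-N}.\tag{4.1}$$

For real $h\in L^2$,
$$\min\omega\cdot\|h\|_2^2\le\langle wh,h\rangle=\langle\Pi_\lambda(wh),h\rangle+\langle wh,h-\Pi_\lambda h\rangle.$$
Hence $\|h\|_2\lesssim\|\Pi_\lambda(wh)\|_2+\|h-\Pi_\lambda h\|_2$. Combining this with (4.1) and Lemma 3.3 yields
$$\|g_{c+\delta}\|_2\le C_3\big(\varepsilon(\lambda,\delta)\|g_c\|_2+\lambda^{-s_2}\big).\tag{4.2}$$

*Proof of Theorem* 2.1 Put $b=1-\gamma$ and $\mu_n=(\ln n)^{2/b}$. Here $\Lambda(\lambda)=L\lambda^b$. Part (i) is Lemma 3.6 with $v_0=1$, $X_n=1$ and $\lambda_n=(C_2/L)^{1/b}\mu_n$.

For the upper bounds, note that for some $c_4>0$,
$$\varepsilon(\lambda,\delta)\le n^{-c_4}+\exp\big(-c_4\delta(\mu_n/\lambda)^b\big).\tag{4.3}$$
Let $h=g_{1/p}$, so that $\|h\|_p=\|g\|_p$. Since $w$ is Lipschitz, Young's inequality gives $\|wP_\lambda h-P_\lambda(wh)\|_a\lesssim\lambda^{-1}\|h\|_a$. Thus
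$$\|P_\lambda h\|_a\lesssim\|P_\lambda(wh)\|_a+\lambda^{-1}\|h\|_a,\qquad1\le a\le\infty.\tag{4.4}$$

*Part* (iii). Let $\lambda_*=\kappa\mu_n(\ln\ln n)^{-1/b}$ and $k=P_{\lambda_*}(wh)$. Use (4.1) and (4.3) with $\lambda=2\lambda_*$ and $c=\delta=1/(2p)$. For small $\kappa$, they give $\|k\|_2\lesssim\mu_n^{-2s-1}$.

As $k$ is band-limited, $\|k\|_\infty\lesssim\lambda_*^{1/2}\|k\|_2$. The exponential decay of $wh$ gives $\|xk\|_2\lesssim1$, so Carlson's inequality $\|k\|_1^2\lesssim\|k\|_2\|xk\|_2$ yields $\|k\|_1\lesssim\mu_n^{-s}$. Therefore $\|k\|_p\lesssim\mu_n^{-s}$. Applying (4.4) and absorbing the term $\lambda_*^{-1}\|h\|_p$, we get
$$\|h\|_p\lesssim\mu_n^{-s}+\|h-P_{\lambda_*}h\|_p.\tag{4.5}$$
The last term is $O(\lambda_*^{-s_p})$ by Lemma 3.3. This proves (iii).

*Part* (ii). Now $r\ge2$, so $s_2=s$. We iterate (4.2). Let $\lambda_j=\kappa'2^{-j}\mu_n$ for $0\le j\le j^*$, where $j^*$ is the last index with $\lambda_j\ge\lambda_\rho$. Let $\delta_j=\delta_02^{-jb/2}$, with $\delta_0$ chosen so that $\sum_{j\ge0}\delta_j=c_0$. Let $e_j$ denote $\|g_c\|_2$ at $c=2c_0-\sum_{l<j}\delta_l$.

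By (4.3), a sufficiently small $\kappa'$ makes $C_3\varepsilon(\lambda_j,\delta_j)\le2^{-s-1}$ for all $j\le j^*$. Then
$$e_j\le2^{-s-1}e_{j+1}+C_3\lambda_j^{-s}.$$
Since $e_{j^*+1}\lesssim1$ and $2^{-j^*}\lesssim1/\mu_n$, it follows that
$$\|g_{1/(2p)}\|_2=e_0\le2^{-(s+1)(j^*+1)}e_{j^*+1}+2C_3\lambda_0^{-s}\lesssim\mu_n^{-s}.\tag{4.6}$$
For $p\le2$, we have $\|g\|_p\le\|g_{1/2}\|_2\le e_0$, which settles this case.

Let $2<p<r$ and $\lambda_*\le\lambda\le2\mu_n$. From (4.1), (4.4) and (4.6), for every fixed $M$,
$$\|P_\lambda h\|_2\lesssim\Big(\varepsilon\big(2\lambda,\tfrac1{2p}\big)+\frac1\lambda\Big)\mu_n^{-s}+\sqrt\lambda\,e^{-N}\lesssim\Big(\frac\lambda{\mu_n}\Big)^M\mu_n^{-s}.$$
The last step uses (4.3), together with $\mu_n/\lambda\lesssim(\ln\ln n)^{1/b}$ and $\lambda\ge\ln n$.

Lemma 3.3 also gives $\|(P_{2\lambda}-P_\lambda)h\|_r\lesssim\lambda^{-s}$. Write $1/p=\vartheta/2+(1-\vartheta)/r$ with $\vartheta>0$, and take $M=(s+1)/\vartheta$. Hölder's inequality gives
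$$\|(P_{2\lambda}-P_\lambda)h\|_p\lesssim(\lambda/\mu_n)\,\mu_n^{-s},\qquad\lambda_*\le\lambda\le\mu_n.$$
Sum this over $\lambda=2^l\lambda_*\le\mu_n$, and use $\|h-P_\lambda h\|_p\lesssim\mu_n^{-s}$ for $\lambda>\mu_n$. We obtain $\|h-P_{\lambda_*}h\|_p\lesssim\mu_n^{-s}$, and (4.5) completes the proof. □

*Proof of Theorem* 2.2 Note that $\ell_n\to\infty$. For the upper bound, use (4.2) with $c=\delta=1/4$ and
$$\lambda=\exp\Big(\frac{c_0\ell_n}{24(s+1)}\Big).$$
Then $\Lambda(\lambda)\le\Lambda(e^{u_n})=(\ln n)^2/u_n$. Hence $\min\{N,\delta N^2/R\}\gtrsim\ell_n$, with a constant independent of $\rho$. This gives $\|g\|_2\lesssim e^{-c'\ell_n}$, with $c'>0$ independent of $\rho$. As $g$ is bounded, $\|g\|_p\lesssim\|g\|_2^{\min\{1,2/p\}}$, and the upper bound follows.

For the lower bound, first consider those $n$ with $C_2u_n\le\ln n$. Lemma 3.6, with $\lambda_n=e^{u_n}$ and $X_n=C_2u_n$, gives $\mathcal R_n(v_n)\ge e^{-C\ell_n}$.

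For the other $n$, we have $\ell_n\ge(\ln n)/C_2$. It then suffices to show that $\mathcal R_n(v)\gtrsim1/n$ for every $v$. Take two distinct members $f_0,f_1$ of the convex set $B^s_{r,q}(H)$. For small $\epsilon$, the sample laws under $f_0$ and $f_0+\epsilon(f_1-f_0)/n$ are at total variation distance at most $1/2$. The two-point argument gives the claim. □

*Proof of Theorem* 2.3 Use Lemma 3.4 with
$$\epsilon=\frac1{12m+18},\qquad M=\frac{p+1}\epsilon,\qquad L_0=\frac\epsilon{64C_0M}.$$
Let $\beta_{j,k}$ be the wavelet coefficients of $f/\theta(f)$, and let $j_0\le j\le j_1$. By (A2),
$$|T(\psi_{j,k})(z)|\lesssim|\psi_{j,k}(z)|+z|\psi_{j,k}'(z)|.$$
Since $zf_Z(z)\le2$, the variable $T(\psi_{j,k})(Z)$ is $O(2^{3j/2})$ and has variance $O(2^{2j})$. The constants depend only on $\omega$ and $\psi$. By Bernstein's inequality [12], its sample mean is within $C2^jt_n$ of its expectation outside an event of probability $2n^{-p-1}$.

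For the correction term, note that
$$\int_{1/n}^1|T(\psi_{j,k})|\frac{dz}z\lesssim2^{j/2}\ln n,\qquad\int_0^{1/n}|T(\psi_{j,k})|\lesssim\frac{2^{j/2}}n .$$
Also $2^{j/2}\gtrsim n^{3\epsilon}$. Lemma 3.4 and Minkowski's inequality therefore give
$$\Big(E\Big|\int T(\psi_{j,k})(\hat Q-Q)\Big|^M\Big)^{1/M}\lesssim2^{j/2}n^{-\frac12+\epsilon}\ln^3n\lesssim2^jn^{-\frac12-\epsilon}.$$
By Markov's inequality, this integral exceeds $2^jn^{-1/2}$ in absolute value with probability $O(n^{-p-1})$.

The same bounds hold for $\phi_{j_0,k}$, and there are $O(n)$ coefficients in all. Take $\kappa_0$ large. By (3.3), outside an event of probability $O(n^{-p})$, every coefficient at level $j$ has error at most $\kappa_02^jt_n/2$. After thresholding, the error of each wavelet coefficient is $O(\min\{|\beta_{j,k}|,2^jt_n\})$.

Put $x_j=2^{3j/2}t_n$. For $r<p$, the $L^p$ error at level $j$ is at most a constant times
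$$\min\big\{x_j,\ x_j^{1-r/p}2^{-jsr/p},\ 2^{-js_p}\big\}.$$
If $r(2s+3)\ge3p$, the middle term is nonincreasing in $j$ and meets the first at the value $t_n^{2s/(2s+3)}$. Otherwise it is increasing and meets the third at the value $t_n^{2s_p/(2(s-1/r)+3)}$. For $r\ge p$, the level error is $O(\min\{x_j,2^{-js}\})$. In all cases it is $O(t_n^{2\alpha})$.

There are $O(\ln n)$ levels. The coarse part contributes $O(x_{j_0})$, and the levels above $j_1$ contribute $O(2^{-j_1s_p})$. Both are $O(t_n^{2\alpha})$.

For large $n$, truncation does not increase the error, and it limits the contribution of the exceptional event to $O(n^{-1/2})$. Finally, $1/\theta(f)\ge1/\max\omega$ implies $\|\hat f^{\rm non}-f\|_p\lesssim\|\hat g-f/\theta(f)\|_p$. This proves (1.1). □

*Proof of Corollary* 2.1 If $L(\rho)<\infty$, then $\Lambda(e^u)\lesssim u$ for large $u$. Hence $u_n\gtrsim\ln n$, and Theorem 2.2 gives a polynomial rate.

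Conversely, suppose that $\mathcal R^*_n(\rho)\le n^{-a}$ for all large $n$. Theorem 2.2 gives $u_n\ge a'\ln n$ with $a'=a/C$. Thus $\Lambda(n^{a'})\le(\ln n)/a'$ for all large $n$. As $\Lambda$ is monotone, $L(\rho)\le(C/a)^2$. Taking $a=\alpha/2$ proves the last assertion with $L_1=(2C/\alpha)^2$. □

*Proof of Theorem* 2.4 The space $\mathcal V(\rho)$ is complete. If $\|v-\tilde v\|_\infty\le\epsilon$, the corresponding sample densities are within a factor $(1+2\epsilon)^n$ of each other. Hence $v\mapsto\mathcal R_n(v)$ is continuous.

Admissible polynomials are dense in $\mathcal V(\rho)$. Indeed, the Bernstein polynomials $B_lv$ converge uniformly to $v$ and take values in $[1/2,2]$. They have modulus $\rho$, by the monotone coupling of binomial variables and Jensen's inequality. So $(1-\epsilon)(B_lv+1-\int B_lv)+\epsilon$ is admissible for each $\epsilon\in(0,1)$ and all large $l$.

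Let $a_n$ be either of the two lower bounds, with its constant slightly weakened. The proofs above apply to every admissible $v_0$, with constants independent of $v_0$. They give $v_n\to v_0$ with $\mathcal R_n(v_n)>a_n$ for large $n$. In the second case of Theorem 2.2, we take $v_n=v_0$.

Consequently, $\bigcup_{n\ge l}\{v:\mathcal R_n(v)>a_n\}$ is open and dense for every $l$. Baire's theorem finishes the proof. □
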